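# The lifetime of dimension-free quadratic convergence of the Gauss-Newton method for complex phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative errors $d_k$ of the spectrally initialized minimal-norm Gauss-Newton method, run with exact steps on $m$ noiseless complex Gaussian intensity measurements of a fixed signal in $\mathbb C^n$. Huang proved that $d_{k+1}\le 2d_k^2+\epsilon_0d_k$ with $\epsilon_0\asymp(n\log^3m/m)^{1/4}$. He asked whether the linear term can be removed and whether $m$ can be lowered to $O(n\log n)$. We show that these two improvements are incompatible, and we determine the step at which the pure quadratic inequality breaks down. Let $K=\sqrt{171}\,(m/n)^{5/2}/\log^4n$. If $n\log n\ll m\ll n\log^2n$, then with high probability $d_{k+1}/d_k^2\le 2/3$ during the first $(1-o(1))K$ steps, and $d_{k+1}/d_k^2=n^{1/2-o(1)}$ at every step after $(1+o(1))K+O(\log\log n)$. If instead $n\log^2n\lesssim m\le n(\log n)^{O(1)}$, then with high probability one may take $\epsilon_0=\exp(-n^c)$, which is impossible in the first range.

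**Keywords:** Complex phase retrieval, Minimal-norm Gauss-Newton, Quadratic convergence, Lower bound, Leave-one-out

## 1. Introduction

### 1.1. Problem setup

Let $x\in\mathbb C^n$ be a fixed nonzero vector. Phase retrieval asks for $x$, up to a global phase, from the intensities
$$y_j=|a_j^*x|^2,\qquad j=1,\dots,m.$$
Throughout, the $a_j$ are independent standard complex Gaussian vectors. Let $z_0,z_1,\dots$ be the iterates of the minimal-norm Gauss-Newton method with spectral initialization (Algorithm 1 below), and put
$$d_k=\min_{\phi\in\mathbb R}\frac{\|z_k-e^{i\phi}x\|}{\|x\|},\qquad q_k=\frac{d_{k+1}}{d_k^2}.$$
Huang [9, Theorem 3.1] proved that for $m\ge Cn\log^3n$, with high probability,
$$d_{k+1}\le 2d_k^2+\epsilon_0d_k\qquad\text{for all }k\ge0,\tag{1.1}$$
where $\epsilon_0\asymp(n\log^3m/m)^{1/4}$. Two of the problems left open in [9, Section 6] are to obtain a pure quadratic rate and to reduce the sample size to $O(n\log n)$.

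Let $\mathcal E$ denote the smallest $\epsilon_0\ge0$ for which (1.1) holds. Our question is the following: *how small is $\mathcal E$, and for how many steps does the method obey a quadratic inequality whose constant does not depend on the dimension?*

### 1.2. Related work

Gao and Xu [7] proved quadratic convergence of the Gauss-Newton method for real signals, using fresh samples at each step. The Levenberg-Marquardt variant was analyzed in [12]. The closest result to ours is (1.1), which reuses one set of samples. For coded diffraction patterns with fixed data, Huang and Wang [10] obtain a quadratic recursion after $O(\log n)$ steps, with a constant of order $\sqrt n$. In Gaussian matrix sensing, restricted isometry gives a local quadratic inequality with a dimension-free constant [15, Lemma 3.5]. All of these are upper bounds. On the negative side, Liu, Wang and Wu [11] show that local convexity of the intensity loss fails for $m=o(n\log n)$. The obstruction found here occurs at larger sample sizes and concerns the trajectory of the algorithm itself.

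Near the solution, the direction of the Gauss-Newton error evolves much like a power iteration for a random overcomplete tensor. Such iterations are studied in [1, 16]. Our leave-one-out sequences follow [6, 13, 9]. Expanding a trajectory to first order in one sample is the idea of the cavity method; see [5, 8] for rigorous treatments of first-order algorithms. We also use Gaussian conditioning, as in [3, 4], and the splitting of a vector of marginals into a few large and many regular coordinates, as in [2].

### 1.3. Our contributions

For $n\log n\ll m\ll n\log^2n$ we prove that $q_k$ undergoes an abrupt transition. It is at most $2/3$ until about step
$$K=\sqrt{171}\,\frac{(m/n)^{5/2}}{\log^4n},\tag{1.2}$$
and it is $n^{1/2-o(1)}$ forever afterwards. The transition window has length $o(K)+O(\log\log n)$. This determines $\log_2\log(1/\mathcal E)$ to the same precision.

For $n\log^2n\lesssim m\le n(\log n)^{O(1)}$ we prove $\mathcal E\le\exp(-n^c)$. Compared with (1.1), this saves a logarithm in the sample size and replaces an inverse polylogarithmic coefficient by a stretched exponential one. The first result shows that $n\log^2n$ is the optimal order for this conclusion among polylogarithmic oversampling ratios $m/n\gg\log n$.

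The mechanism is as follows. Spectral initialization and the first step leave an excess correlation between the error and the sensing vectors with the largest intensities. Relative to the size of the error, this correlation follows a discrete Riccati equation, which blows up at time $K$.

### 1.4. Notations

We write
$$L=\log m,\qquad\kappa=m/n,\qquad\vartheta=L/\kappa+\kappa^{-1/2}.$$
We always have $\kappa\le L^A$ for a fixed $A$, so that $L=(1+o(1))\log n$. Constants $c,C$ may depend on $A$ only. The notation $X\lesssim Y$ or $X=O(Y)$ means $|X|\le CY$. The notation $X\prec Y$ or $X=\tilde O(Y)$ means $|X|\le L^CY$. *With high probability* means with probability tending to one as $n\to\infty$, uniformly over the stated range of $m$.

We regard $\mathbb C^n$ as a real space with $\langle u,u'\rangle=\Re(u^*u')$, and operators are real-linear. By homogeneity we take $\|x\|=1$. Put
$$P=I-xx^*,\qquad s_j=a_j^*x,\qquad b_j=Pa_j,\qquad \hat b_j=b_j/\sqrt n.$$
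The families $(s_j)$ and $(b_j)$ are independent. For $u\in\mathbb C^n$ and scalars $c_1,\dots,c_m$, let
$$|u|_\infty=\max_j|a_j^*u|,\qquad [\![u]\!]=\|u\|+\frac{\sqrt L}{\kappa}|u|_\infty,\qquad \operatorname{rms}(c_j)=\Big(\frac1m\sum_j|c_j|^2\Big)^{1/2}.$$

### 1.5. Organization

Section 2 writes the Gauss-Newton step in convenient coordinates. Section 3 states the results, and Section 4 derives them from a sequence of lemmas. Section 5 discusses what remains open. Appendix A proves the lemmas, and Appendix B collects the probabilistic estimates.

## 2. The Gauss-Newton Method

For $z\in\mathbb C^n$ let $T(z)=z+h$, where $h$ solves
$$\min_h\ \sum_{j=1}^m\Big(|a_j^*z|^2-y_j+2\Re\big(\overline{a_j^*z}\,a_j^*h\big)\Big)^2\quad\text{subject to}\quad\Im(z^*h)=0.\tag{2.1}$$
This is the minimal-norm Gauss-Newton step [9, Lemma 2.2].

> **Algorithm 1** ([9]). Let $\nu$ be the top eigenvalue of $Y=\frac1m\sum_jy_ja_ja_j^*$, and let $z_0$ be a corresponding eigenvector of norm $\sqrt{\nu/2}$. For $k\ge0$ set $z_{k+1}=T(z_k)$.

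Every $z$ with $x^*z\ne0$ can be written as
$$z=e^{i\phi}\sqrt{1+2\alpha}\,(x+v),\qquad \alpha>-\tfrac12,\quad v\in x^\perp:=\{u:x^*u=0\}.$$
We call $(\alpha,v)$ the coordinates of $z$. We set $\beta=\|v\|$ and $N=(\alpha^2+\beta^2)^{1/2}$. For small $N$, the distance from $z$ to the orbit of $x$ is $(1+O(N))N$. Define
$$\psi(s,\tau,\omega)=(s+\tau)\big(|\tau|^2-2\Re(\overline{(s+\tau)}\,\omega)\big),$$
$$H(v,u)=\frac1m\sum_j\psi(s_j,a_j^*v,a_j^*u)\,a_j-\langle i(x+v),u\rangle\,i(x+v).$$
This is affine in $u$, and we write $H(v,u)=H(v,0)-G(v)u$. When $G(v)$ is invertible, let $W(v)=G(v)^{-1}H(v,0)$.

**Lemma 2.1.** *Suppose $G(v)$ is invertible. Put $W=W(v)$, $w=x^*W$ and $\chi=(1+\alpha+w)^{-1}$, assumed finite. Then $T(z)$ has coordinates*
$$v_+=\chi(\alpha v+PW),\qquad \alpha_+=\frac{\alpha^2+2(1+\alpha)\Re w+|w|^2}{2(1+2\alpha)}.\tag{2.2}$$

*Proof.* First let $z=x+v$ and substitute $h=u-v$ in (2.1). The $j$-th residual becomes $2\Re(\overline{a_j^*z}\,a_j^*u)-|a_j^*v|^2$, and the constraint becomes $\langle iz,u\rangle=0$. The sum in $H$ is orthogonal to $iz$. Hence $H(v,u)=0$ expresses both the normal equations and the constraint, and $T(x+v)=x+W$.

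Next substitute $h=u-z/2$ in (2.1). This shows, as for Heron's square root iteration, that $T(z)-z/2$ is positively homogeneous of degree $-1$. Therefore
$$T\big(\sqrt{1+2\alpha}\,(x+v)\big)=(1+2\alpha)^{-1/2}\big((1+\alpha)x+\alpha v+W\big).$$
Since $T$ commutes with multiplication by $e^{i\phi}$, (2.2) follows. ∎

## 3. Main results

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. If*
$$\gamma^{-1}n\log n\le m\le\gamma\,n\log^2n,$$
*then with high probability $d_k\to0$ and, with $K$ as in (1.2) and $C$ an absolute constant,*

*(a) $q_k\le2/3$ for $0\le k\le(1-\varepsilon)K$;*

*(b) $n^{1/2-\varepsilon}\le q_k\le n^{1/2}$ for all $k\ge(1+\varepsilon)K+C\log\log n$;*

*(c) $(1-\varepsilon)K-1\le\log_2\log(1/\mathcal E)\le(1+\varepsilon)K+C\log\log n$.*

**Theorem 3.2.** *For every $A\ge2$ there is $c>0$ with the following property. If*
$$A^{-1}n\log^2n\le m\le n\log^An,$$
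*then with high probability $q_k\le2/3$ for $0\le k\le c\log n$, and $\mathcal E\le\exp(-n^c)$.*

Since $K/\log n=\sqrt{171}\,(m/(n\log^2n))^{5/2}$, the two theorems give the threshold.

**Corollary 3.3.** *Let $m=m(n)$ satisfy $m/(n\log n)\to\infty$ and $m\le n\log^An$. There is $c>0$ such that $\mathcal E\le\exp(-n^c)$ with high probability if and only if $\liminf m/(n\log^2n)>0$.*

**Remark 3.4.** Theorem 3.1(b) excludes the inequality $d_{k+1}\le C'd_k^2$ for all $k$, for every constant $C'$ and even for $C'<n^{1/2-\varepsilon}$. When $m\le n\log^{8/5}n$ in the range of that theorem, the inequality fails within $O(\log\log n)$ steps.

**Remark 3.5.** Before the transition the ratio has a limit. In the ranges of $k$ in Theorem 3.1(a) and Theorem 3.2, the proof gives $q_k=1/\sqrt3+o(1)$ once $k\ge C\log\log n$.

**Remark 3.6.** These results concern the one-step inequality (1.1). The errors still decay doubly exponentially (Lemma 4.2), so we claim no lower bound on the number of iterations needed for a given accuracy. We also do not quantify the failure probability, which is polynomially small in [9].

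## 4. Convergence analysis

We assume that $\gamma^{-1}L\le\kappa\le L^A$ with $\gamma$ small, and that $n$ is large. Thus $\vartheta\lesssim\gamma$. We work on the high-probability events of Appendix B and of the proof of Lemma 4.5.

Let $(\alpha_k,v_k)$ be the coordinates of $z_k$. Write
$$W_k=W(v_k),\qquad\tau_{j,k}=a_j^*v_k,\qquad\omega_{j,k}=a_j^*W_k.$$
The index $k$ is dropped when only one step is considered. We also put $V=PYx=\frac1m\sum_j|s_j|^2s_jb_j$ and $G_\infty u=u+3\langle x,u\rangle x$.

### 4.1. Leave-one-out sequences

A superscript $(l)$ denotes the objects obtained by deleting the $l$-th summand from $Y$ and $H$ and running the same recursion. Undefined operations are given the value zero. These objects are *$l$-free*, meaning that they depend only on $(a_j)_{j\ne l}$. The prefix $\delta$ denotes the original object minus its leave-one-out version. Define
$$\Delta_{l,k}=\sqrt n\,\delta v_k,\qquad D_{l,k}=\sqrt n\,\big(|\delta\alpha_k|^2+\|\delta v_k\|^2\big)^{1/2},\qquad \mu_k=N_k+\frac{\sqrt L}\kappa\max_lD_{l,k},$$
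$$\lambda_l=1+|s_l|^2+\max_g\frac{|a_l^*g|^2}{\|g\|^2}.$$
The last maximum is over the nonzero vectors among $V^{(l)}$, $v_k^{(l)}$, $W_k^{(l)}$ with $k\le L$.

Fix a small constant $c_0\in(0,1)$. Call $j$ *light* if $\lambda_j\le c_0\sqrt\kappa$, and *heavy* otherwise. Put
$$\Theta=\exp\Big(\frac{c_0}{400}\min(\sqrt\kappa,L)\Big).$$
Then $\Theta^{100}\le n^{1/4}$ and $\log^2L=o(\log\Theta)$. By Lemma B.3, $\max_j\lambda_j\lesssim L$, and at most $n\Theta^{-100}$ indices are heavy.

**Lemma 4.1.** *We have $v_0=V+O(\vartheta\kappa^{-1/2})$, $\beta_0^2=(6+O(\vartheta))/\kappa$ and $\alpha_0=-(1+O(\vartheta))\beta_0^2/4$. For every $l$,*
$$D_{l,0}\lesssim\frac{\lambda_l^{3/2}}\kappa,\qquad \tau_{l,0}=\frac{|s_l|^2s_l}\kappa+O\Big(\frac{\vartheta\lambda_l^{3/2}}\kappa+\sqrt{\lambda_l/\kappa}\Big).$$

**Lemma 4.2.** *For $k\le L$ and every $l$,*
$$\mu_k\lesssim\vartheta,\quad\mu_{k+1}\lesssim\mu_k^2,\quad N_{k+1}\lesssim\mu_kN_k,\quad|\tau_l|\lesssim\min\big(\vartheta\sqrt{\lambda_l},\ \sqrt{\lambda_l}\beta+D_l\big),\tag{4.1}$$
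$$[\![v]\!]\lesssim\mu,\quad[\![W]\!]\lesssim\mu^2,\quad\|W\|\lesssim\mu\|v\|,\quad G(v)=G_\infty+O(\vartheta),\tag{4.2}$$
$$|\omega_l|+\sqrt n\|\delta W\|\lesssim\mu(D_l+|\tau_l|)+\sqrt{\lambda_l}\,\|W^{(l)}\|.\tag{4.3}$$
*The bounds (4.2) also hold for the leave-one-out sequences. For all $k\ge0$, we have $d_{k+1}\le\exp(-2^{k-1})d_k$ and $d_{k+1}\le\sqrt n\,d_k^2$.*

These lemmas are proved in Sections A.1 and A.2. In particular, $N_k\lesssim\kappa^{-1/2}$ for all $k$.

### 4.2. The response to one measurement

Let $J_l$ be the derivative of $v\mapsto H^{(l)}(v,W_k^{(l)})$ at $v_k^{(l)}$, an $l$-free operator on $x^\perp$. For a large constant $C_1$, put
$$Z_k=L^{C_1}\prod_{i<k}C_1\max(1,\mu_i^2/\mu_{i+1}).$$
Let $\bar k=c_1\min(\sqrt\kappa,L)$ with $c_1$ a small constant. If $k\le\bar k+1$ and $\mu_i^2\lesssim\mu_{i+1}$ for all $i<k$, then
$$Z_k\le\Theta^{1/100}.\tag{4.4}$$

**Lemma 4.3.** *Let $k\le\bar k$ and $Z_k\le\Theta$. Let $B$ be $J_l$ or a truncated singular value decomposition of $J_l$ of deterministic rank. Then*
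$$\|B\Delta_l\|\prec Z\mu\big(n^{-1/2}\|B\|_F+n^{-1/4}\|B\|\big),\qquad\max_{j\ne l}\big(|a_j^*\delta v|+|a_j^*\delta W|\big)\prec Z\mu n^{-1/4}.\tag{4.5}$$
*Moreover, $D_{l,k+1}=\|\Delta_{l,k+1}\|+\tilde O(Z\mu^2n^{-1/4})$ and*
$$\Delta_{l,k+1}=\chi\Big(\alpha\Delta_l+\frac{s_l|\tau_l|^2}\kappa\hat b_l\Big)+O\Big(\frac{\vartheta\sqrt{\lambda_l}|\tau_l|^2+\lambda_l^{3/2}\|W\|}\kappa+\|J_l\Delta_l\|\Big)+\tilde O(Z\mu^2n^{-1/4}).\tag{4.6}$$

The proof is in Section A.3.

### 4.3. The dimension-free phase

We call a step $k\le\bar k$ *regular* if
$$\mu_k\le\Theta\beta_k,\qquad Z_k\le\Theta,\qquad D_{j,k}\le\kappa^{1/4}\beta_k\ \text{ for all light }j.\tag{4.7}$$
By Lemma 4.1, step $0$ is regular when $c_0$ is small.

**Lemma 4.4.** *At a regular step,*
$$W=\tfrac14\beta^2x+O(\kappa^{-1/2}\beta^2),\qquad\|J_l\Delta_l\|\lesssim\kappa^{-1/2}\beta\|\Delta_l\|+\Theta^{-1}\beta^2.$$

For $k\ge1$ put $X_{l,k}=\Delta_{l,k}/\beta_k$ and $\eta_k=\beta_k/\alpha_k$. The first step needs separate treatment because $|\alpha_0|\ll\beta_0$.

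**Lemma 4.5.** *We have $\alpha_1\asymp\kappa^{-1}$ and $\beta_1=(\sqrt{342}+O(\vartheta))\kappa^{-3/2}$. For every $l$,*
$$X_{l,1}=\frac{|s_l|^6s_l}{\kappa^3\beta_1}\hat b_l+O\Big(\frac{\vartheta\lambda_l^{7/2}}{\kappa^{3/2}}+\frac{\lambda_l^{5/2}}\kappa+\frac{\lambda_l^{3/2}}{\kappa^{1/2}}\Big).\tag{4.8}$$

**Lemma 4.6.** *Suppose that steps $0,\dots,k$ are regular. Then:*

*(i) $1\lesssim q_k\le2/3$, and $q_k=1/\sqrt3+o(1)$ if $k\ge C\log L$.*

*(ii) $\kappa^{-1/2}\lesssim\eta_{k+1}\le\sqrt2+o(1)$, and $\eta_{k+1}=\sqrt2+o(1)$ if $k\ge C\log L$.*

*(iii) $D_{l,k+1}/\beta_{k+1}=\|X_{l,k+1}\|+\tilde O(\Theta^{-1})$, and the third condition in (4.7) holds at step $k+1$.*

*(iv) If $k\ge1$, then $\beta_{k+1}\asymp\beta_k^2/\eta_k$. With $t_l=\tau_{l,k}/\beta_k=\hat b_l^*X_{l,k}+O(\sqrt{\lambda_l})$,*
$$X_{l,k+1}=X_{l,k}+\frac{\eta_ks_l|t_l|^2}\kappa\hat b_l+O\Big(\frac{\|X_{l,k}\|}{\sqrt\kappa}+\frac{\eta_k}\kappa\big(\vartheta\sqrt{\lambda_l}|t_l|^2+\lambda_l^{3/2}\big)\Big).\tag{4.9}$$

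These three lemmas are proved in Sections A.4–A.6.

### 4.4. Localization of the error

Fix $\varepsilon\le1/100$ and define
$$\sigma_l=\frac{|s_l|}{\sqrt L},\qquad S=\{l:\sigma_l^2\ge1-\varepsilon\},$$
$$M_k=\max_{l\in S}|\tau_{l,k}|,\qquad\rho_k=\frac{\max_{l\notin S}|\tau_{l,k}|}{M_k},\qquad r_k=\frac{N_k}{M_k}.$$
The next lemma says that once the measurements in $S$ have a sufficient lead, they dominate the error permanently.

**Lemma 4.7.** *Let $\gamma$ be small in terms of $\varepsilon$. Suppose that $k_1\le\bar k/2$, that $\mu_i^2\lesssim\mu_{i+1}$ for $i<k_1$, and that*
$$\rho_{k_1}\le1-\varepsilon/3,\qquad r_{k_1}\prec\Theta^{-1},\qquad\mu_{k_1}\lesssim\sqrt L\,M_{k_1}/\kappa.$$
*Then $q_k\ge L^{-C}n^{1/2-\varepsilon}$ and $d_k\ge n^{-2^k}$ for all $k\ge k_1+C\log L$.*

The proof is in Section A.7.

### 4.5. Proof of Theorem 3.2

Here $\kappa\gtrsim L^2$, so $\bar k\gtrsim L$, and (4.8) gives $\|X_{l,1}\|\le C\sqrt L$ for all $l$. As long as the steps are regular and $\|X_{l,k}\|\le2C\sqrt L$, the increment in (4.9) is $O(L^{-1/2})$. The bound $2C\sqrt L$ therefore persists for $cL$ steps.

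This bound gives $\mu_k\lesssim N_k\prec\beta_k$, which also holds at $k=0$ by Lemma 4.1. Hence
$$\mu_{k+1}\ge N_{k+1}\gtrsim N_k^2\gtrsim\mu_k^2.$$
By (4.4) and Lemma 4.6(iii), the next step is regular. By induction all steps $k\le cL$ are regular, and they satisfy $q_k\le2/3$. For later steps, Lemma 4.2 gives $d_{k+1}\le\exp(-2^{cL-1})d_k$. Decreasing $c$ completes the proof. ∎

### 4.6. Proof of Theorem 3.1

We may assume $\varepsilon\le1/100$, take $A=2$, and replace $\log n$ by $L$. It suffices to prove (b) with the lower bound $L^{-C}n^{1/2-\varepsilon}$, since $\varepsilon$ is arbitrary. We take $\gamma$ small in terms of $\varepsilon$.

Let $k_1$ be the first step that is not regular or that exceeds $2K+\log^2L$. Since $K\lesssim\gamma^2\sqrt\kappa$, we have $k_1\le\bar k/2$ and $k_1\kappa^{-1/2}\lesssim\gamma^2$.

**Step 1: rescaling.** Put
$$U_{l,k}=\frac{\sqrt L}\kappa X_{l,k},\qquad e_l=\frac{s_lb_l}{\|s_lb_l\|},\qquad u=\frac{L^4}{\kappa^4\beta_1}=\frac{1+O(\gamma)}{\sqrt2\,K}.$$
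The last equality is Lemma 4.5. Since $L/\kappa\lesssim\gamma^{3/2}u$, formulas (4.8) and (4.9) become, for $1\le k<k_1$,
$$U_{l,1}=u\big(\sigma_l^7e_l+O(\sqrt\gamma)\big),$$
$$U_{l,k+1}=U_{l,k}+\eta_k\sigma_l|e_l^*U_{l,k}|^2e_l+O\big(\kappa^{-1/2}\|U_{l,k}\|+\gamma\eta_k(\|U_{l,k}\|^2+u^2)\big).\tag{4.10}$$

**Step 2: indices in $S$.** For $l\in S$ define the increasing sequence
$$p_{l,1}=u\sigma_l^7,\qquad p_{l,k+1}=p_{l,k}+\eta_k\sigma_l|e_l^*U_{l,k}|^2.$$
Suppose $\|U_{l,i}-p_{l,i}e_l\|\le p_{l,i}/2$ for $i<k$. Summing the errors in (4.10) gives
$$\|U_{l,k}-p_{l,k}e_l\|\lesssim\sqrt\gamma\,u+k\kappa^{-1/2}p_{l,k}+\gamma(p_{l,k}-p_{l,1})\lesssim\sqrt\gamma\,p_{l,k}.$$
By induction this holds for all $1\le k\le k_1$. Consequently
$$p_{l,k+1}=p_{l,k}+\eta_k\big(\sigma_l+O(\sqrt\gamma)\big)p_{l,k}^2.\tag{4.11}$$
Let $p_k=\max_{l\in S}p_{l,k}$. Let $l_0$ maximize $\sigma_l$, so that $\sigma_{l_0}=1+o(1)$.

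**Step 3: indices outside $S$.** For $l\notin S$ we claim that
$$\|U_{l,k}\|\le\theta_kp_{l_0,k},\qquad\theta_k:=(1-\varepsilon)(1+C\kappa^{-1/2})^{k-1}\le1-\varepsilon/2.$$
This holds for $k=1$, because $\sigma_l^7\le(1-\varepsilon)^{7/2}$. If it holds at $k$, then (4.10), (4.11) and $\sigma_l\le1-\varepsilon/2$ give
$$\|U_{l,k+1}\|\le\theta_{k+1}\big(p_{l_0,k}+\eta_k(1-\varepsilon/3)p_{l_0,k}^2\big)\le\theta_{k+1}p_{l_0,k+1}.$$

**Step 4: which condition fails.** Steps 2 and 3 show that $\mu_k\asymp N_k+\beta_kp_k$ for $1\le k\le k_1$. By Lemma 4.6 and (4.11),
$$N_{k+1}\gtrsim N_k^2,\qquad\beta_{k+1}p_{k+1}\gtrsim(\beta_kp_k)^2.$$
Also $\mu_0^2\lesssim\kappa^{-1}+L^4/\kappa^4\lesssim\mu_1$. Thus $\mu_i^2\lesssim\mu_{i+1}$ for all $i<k_1$.

By (4.4) and Lemma 4.6(iii), only the first condition in (4.7) can fail at $k_1$. Since $N_k\prec\beta_k$, its failure forces $p_k\gtrsim\Theta$. Conversely, it does fail if $p_k\ge\Theta^2$.

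**Step 5: the blow-up time.** By (4.11) and Lemma 4.6(ii),
$$1/p_{k+1}\ge1/p_k-\sqrt2(1+C\sqrt\gamma),\qquad 1/p_1=\sqrt2K(1+O(\gamma)).$$
Hence $p_k\le1$ for $1\le k\le(1-\varepsilon)K$. These steps are regular, which proves (a).

For $k\ge C\log L$ we have $\eta_k=\sqrt2+o(1)$. While $p_{l_0,k}\le\sqrt\gamma$, the quantity $1/p_{l_0,k}$ then decreases by at least $\sqrt2(1-C\sqrt\gamma)$ per step. Once $p_{l_0,k}>\sqrt\gamma$, it reaches $4$ in $O(\gamma^{-1/2})$ steps. By repeated squaring it reaches $\Theta^2$ in $O(\log L)$ further steps. Therefore
$$k_1\le(1+\varepsilon)K+C\log L.$$
In particular $k_1$ is not regular, and $p_{k_1}\gtrsim\Theta$.

**Step 6: conclusion.** We have $\sqrt L\,\tau_{l,k_1}/\kappa=\beta_{k_1}(\hat b_l^*U_{l,k_1}+O(1))$. By Steps 2 and 3,
$$\sqrt L\,M_{k_1}/\kappa=(1+O(\sqrt\gamma))\beta_{k_1}p_{k_1},$$
and the hypotheses of Lemma 4.7 hold. That lemma and Lemma 4.2 give (b).

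For $k>(1-\varepsilon)K$, Lemma 4.2 gives $d_{k+1}\le\exp(-2^{(1-\varepsilon)K-1})d_k$. Together with (a), this proves the left inequality in (c). At $k=k_1+\lceil C\log L\rceil$ we have $\mathcal E\ge(q_k-2)d_k\ge n^{-2^k}$, which proves the right inequality. ∎

## 5. Discussions

We have identified $n\log^2n$ as the sample size at which the linear term in (1.1) becomes as small as $\exp(-n^c)$. Below it, and above a large multiple of $n\log n$, the dimension-free quadratic phase ends near step $K$.

Our argument follows the direction of the error for $O(\log n)$ steps. It does not decide whether $\mathcal E=0$ for $m\gtrsim n\log^2n$, since the error might localize at a much later time. The exponents and the constant in (1.2) also use the spectral initialization through Lemma 4.5. Other initializations, and inexact solutions of (2.1), may lead to different lifetimes.

## Appendix A: Proofs of Technical Results

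### A.1. Proof of Lemma 4.1

By Lemma B.1, $Y$ and $Y^{(l)}$ are within $O(\vartheta)$ of $I+xx^*$. Hence $\nu=2+O(\vartheta)$, and $\nu-PYP=I+O(\vartheta)$ on $x^\perp$. The eigenvalue equation and the normalization read
$$(\nu-PYP)v_0=V,\qquad\nu=x^*Yx+V^*v_0,\qquad1+2\alpha_0=\frac\nu{2(1+\beta_0^2)}.$$
These give the first three claims. In the same way, $\|v_0^{(l)}\|\lesssim\kappa^{-1/2}$.

Put $\zeta_l=s_l+\tau_{l,0}$. Subtracting the two eigenvalue equations gives
$$(\nu^{(l)}-PY^{(l)}P)\,\delta v_0=\frac{|s_l|^2\zeta_l}mb_l-(\delta\nu)v_0.$$
The Rayleigh principle gives $0\le\delta\nu\le|s_l\zeta_l|^2/m$. Since $|\zeta_l|\lesssim\sqrt n$, we get $\sqrt n\|\delta v_0\|\lesssim|s_l|^2|\zeta_l|/\kappa$. Thus
$$|\tau_{l,0}|\lesssim\sqrt{\lambda_l/\kappa}+(L/\kappa)|\zeta_l|.$$
It follows that $|\tau_{l,0}|\lesssim\vartheta\sqrt{\lambda_l}$, that $\delta\nu\prec1/n$, and that
$$\delta v_0=\frac1n(\nu^{(l)}-PY^{(l)}P)^{-1}P\Big(\frac{|s_l|^2\zeta_l}\kappa a_l\Big)+\tilde O(1/n).\tag{A.1}$$
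By Lemma B.3, $\langle v_0^{(l)},\delta v_0\rangle\prec1/n$, and hence $\delta\alpha_0\prec1/n$. The remaining claims follow from (A.1) and $\tau_{l,0}=a_l^*v_0^{(l)}+b_l^*\delta v_0$. ∎

### A.2. Proof of Lemma 4.2

We argue by induction under the hypotheses $\mu_k\le\mu_0$ and $D_{l,k}\le\sqrt{\lambda_l}$. They hold at $k=0$, where $\mu_0\lesssim\kappa^{-1/2}+L^2/\kappa^2\lesssim\vartheta$.

We have $|\tau_l|\le\sqrt{\lambda_l}\|v^{(l)}\|+2D_l\lesssim\sqrt{\lambda_l}\beta+D_l$. Hence every point $\tilde v$ of the segment from $v^{(l)}$ to $v$ satisfies $[\![\tilde v]\!]\lesssim\mu$ and $|\tilde v|_\infty\lesssim\sqrt L$. Note that
$$|\partial_\tau\psi|\lesssim(|s|+|\tau|)(|\tau|+|\omega|).$$
So (B.3) gives, for every $u$,
$$\|G(\tilde v)-G(0)\|\lesssim[\![\tilde v]\!],\qquad\|H(\tilde v,0)\|\lesssim[\![\tilde v]\!]\,\|\tilde v\|,\qquad\|\partial_vH(\tilde v,u)\|\lesssim[\![\tilde v]\!]+[\![u]\!].\tag{A.2}$$
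The same bounds hold with the $l$-th summand deleted, and the deletion changes $G$ by $O(L/\kappa)$. This proves the claims about $G$ and $\|W\|$. By (2.2), it also gives $N_{k+1}\lesssim\mu N$.

Put $f=\psi(s_l,\tau_l,\omega_l)$. Since $H^{(l)}(v,W)=-fa_l/m$ and $H^{(l)}(v^{(l)},W^{(l)})=0$, we have the identity
$$G^{(l)}(v^{(l)})\,\delta W=H^{(l)}(v,W)-H^{(l)}(v^{(l)},W)+\frac fma_l.\tag{A.3}$$
Therefore
$$\sqrt n\|\delta W\|\lesssim(\mu+[\![W]\!])D_l+|f|/\kappa.$$
Moreover,
$$|f|/\kappa\lesssim\mu|\tau_l|+(L/\kappa)|\omega_l|,\qquad|\omega_l|\lesssim\sqrt{\lambda_l}\|W^{(l)}\|+\sqrt n\|\delta W\|.$$
As $L/\kappa$ is small, these three inequalities give (4.3) with the additional term $[\![W]\!]D_l$.

Multiply by $\sqrt L/\kappa$ and maximize over $l$. This yields $[\![W]\!]\lesssim\mu^2+\mu[\![W]\!]$, so $[\![W]\!]\lesssim\mu^2$. Now (4.3) follows, and so does $[\![W^{(l)}]\!]\lesssim\mu^2$.

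By (2.2), $D_{l,k+1}\lesssim\mu D_l+\sqrt n\|\delta W\|$. Hence $\mu_{k+1}\lesssim\mu^2$ and $D_{l,k+1}\lesssim\mu\sqrt{\lambda_l}\lesssim\vartheta\sqrt{\lambda_l}$. This closes the induction and proves (4.1).

For small $\gamma$ we obtain $d_{k+1}/d_k\le C\mu_k\le\exp(-2^k)$ when $k\le L$. Next, $[\![v]\!]\lesssim(1+\sqrt{nL}/\kappa)\beta$, so (A.2) gives $d_{k+1}\le\sqrt n\,d_k^2$. This argument needs no leave-one-out sequence once $d_k\le1/n$. It therefore applies for all $k$, and it gives $d_{k+1}/d_k\le\exp(-2^{k-1})$ for $k>L$. ∎

### A.3. Proof of Lemma 4.3

Call a vector a *response of weight $\Lambda$* if it has the form
$$u=\frac1n\sum_iR_i(c_ia_l),\qquad\sum_i|c_i|\,\|R_i\|\le\Lambda,$$
with $l$-free operators $R_i$. The complex numbers $c_i$ may depend on $a_l$. For the $l$-free operators $B$ used below, Lemma B.3 gives $\|Bu\|\prec\Lambda\|B\|_F/n$. In particular,
$$\|u\|+\max_{j\ne l}|a_j^*u|\prec\Lambda n^{-1/2},\qquad|x^*u|\prec\Lambda/n.\tag{A.4}$$

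We prove by induction that, as long as $Z_k\le\Theta$,
$$\delta v_k=v'+v'',\qquad v'\text{ is a response of weight }Z_k\mu_k,\qquad|\delta\alpha_k|+\|v''\|\le Z_k\mu_kn^{-3/4}.\tag{A.5}$$
For $k=0$ this follows from (A.1) and $\delta\alpha_0\prec1/n$.

Assume (A.5) at step $k$. Write $G=G^{(l)}(v^{(l)})$ and
$$\|u\|_4=\|u\|+\Big(\frac1m\sum_{j\ne l}|a_j^*u|^4\Big)^{1/4}.$$
Every vector satisfies $\|u\|_4\lesssim n^{1/4}\|u\|$. With (A.4), this gives $\|\delta v\|_4\prec Z\mu n^{-1/2}$.

The function $\psi$ is a cubic polynomial, and all its arguments in (A.3) are $O(\sqrt L)$. Taylor's formula and (B.1) therefore give
$$G\,\delta W=J_l\delta v+\frac fma_l+\mathcal R,\qquad\|\mathcal R\|\prec\|\delta v\|_4\big(\|\delta v\|_4+\|\delta W\|_4\big).\tag{A.6}$$
We have $\|J_l\|\lesssim\mu$ and $|f|\prec\mu^2$. So, for $C_1$ large, $G^{-1}(J_lv'+fa_l/m)$ is a response of weight $O(Z\mu^2)$. The rest of $\delta W$ has norm $O(Z\mu^2n^{-3/4}+\|\mathcal R\|)$. Hence
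$$\|\mathcal R\|\prec Z\mu n^{-1/2}\big(Z\mu n^{-1/2}+n^{1/4}\|\mathcal R\|\big).$$
This implies $\|\mathcal R\|\prec Z^2\mu^2/n$, so $\|\mathcal R\|\le\mu^2n^{-3/4}$.

Thus $\delta W$ is a response of weight $O(Z\mu^2)$ plus a vector of norm $O(Z\mu^2n^{-3/4})$. In particular $|\delta w|\lesssim Z\mu^2n^{-3/4}$, where $w=x^*W$. From (2.2),
$$\delta v_{k+1}=\chi^{(l)}\big(\alpha^{(l)}\delta v+P\delta W\big)+O\big(\mu|\delta\alpha|+\mu|\delta w|\big),\qquad|\delta\alpha_{k+1}|\lesssim\mu|\delta\alpha|+|\delta w|.\tag{A.7}$$
The scalars $\chi^{(l)},\alpha^{(l)}$ are $l$-free, and $Z_{k+1}\mu_{k+1}\ge C_1Z_k\mu_k^2$. So (A.5) holds at step $k+1$. The decompositions of $\delta v$ and $\delta W$ give (4.5), and (A.7) gives the formula for $D_{l,k+1}$.

It remains to prove (4.6). By (A.6),
$$|\omega_l|\lesssim\sqrt{\lambda_l}\|W^{(l)}\|+\|J_l\Delta_l\|+|f|/\kappa+\mu^2n^{-1/4}.$$
By (4.1),
$$f=\big(s_l+O(\vartheta\sqrt{\lambda_l})\big)|\tau_l|^2+O(\lambda_l|\omega_l|).$$
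Since $\lambda_l/\kappa\lesssim\vartheta$, the term $|f|/\kappa$ can be absorbed. So $f/\kappa$ equals $s_l|\tau_l|^2/\kappa$ up to the errors in (4.6).

Insert this and (A.6) into (A.7), using $PG^{-1}=P+O(\vartheta)$. Replacing $\chi^{(l)},\alpha^{(l)},\|W^{(l)}\|$ by $\chi,\alpha,\|W\|$ costs $\tilde O(Z\mu^2n^{-1/4})$. ∎

### A.4. Proof of Lemma 4.4

Let $\mathcal I$ be the set of light indices. On $\mathcal I$ we have $|s_j|\le\kappa^{1/4}$ and $|\tau_j|\lesssim\kappa^{1/4}\beta$. Applying (B.2) with $c_j=|\tau_j|^2\mathbf 1_{\mathcal I}(j)$ and testing on $v$ gives
$$\operatorname{rms}\big(|\tau_j|^2\mathbf 1_{\mathcal I}(j)\big)\lesssim\beta^2.\tag{A.8}$$
Off $\mathcal I$ we have $|\tau_j|\prec\Theta\beta$, and there are at most $n\Theta^{-100}$ such indices. By (B.1), they contribute $O(\Theta^{-1}\beta^2)$ to the sums involving $\tau_j$ below.

Put $\bar w=\beta^2/4$. We have
$$\psi(s,\tau,s\bar w)=s|\tau|^2-2\bar w|s|^2s+\varphi,\qquad\varphi=\tau|\tau|^2-2\bar w\big(\tau|s|^2+(s+\tau)\Re(\bar\tau s)\big).\tag{A.9}$$
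Consider the contributions of these three terms to $H(v,\bar wx)$.

- The first term contributes $\beta^2x+O(\kappa^{-1/2}\beta^2)$. Here we use Lemma B.1(ii) for the $x$-component and (B.4) for the component in $x^\perp$.
- The second contributes $-2\bar wYx=-\beta^2x+O(\kappa^{-1/2}\beta^2)$.
- The third satisfies $|\varphi|\lesssim(|\tau|^2+\beta^2|s|^2)|\tau|$. By (B.2) and (A.8), its light part contributes $O(\beta^3)$.

The last term in the definition of $H$ vanishes. Since $\beta\lesssim\kappa^{-1/2}$, we obtain
$$G(v)(W-\bar wx)=H(v,\bar wx)=O(\kappa^{-1/2}\beta^2).\tag{A.10}$$
This is the first claim. It also gives $\|W^{(l)}\|\lesssim\beta^2$.

For $j\in\mathcal I\setminus\{l\}$, (4.3) and (4.5) give $|a_j^*v^{(l)}|+|a_j^*W^{(l)}|\lesssim\kappa^{1/4}\beta$. Furthermore,
$$\partial_\tau\psi[t]=2s\,\Re(\bar\tau t)+O\big((|\tau|^2+(|s|+|\tau|)|\omega|)\,|t|\big).$$
Consider the part of $PJ_l$ that comes from these indices. Its main term has norm $O(\kappa^{-1/2}\beta)$ by (B.4). The weights in the error term have maximum $O(\sqrt\kappa\,\beta)$. Their root mean square is $O(\beta^2)$, by (B.3) and the argument for (A.8). So by (B.2) the error term also has norm $O(\kappa^{-1/2}\beta)$.

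The rest of $J_l$ has real rank at most $n_0=\lfloor3n\Theta^{-100}\rfloor$. Let $B$ be the best rank-$n_0$ approximation of $J_l$. It is $l$-free, although $\mathcal I$ is not. We have shown that
$$\|J_l-B\|\lesssim\kappa^{-1/2}\beta,\qquad\|B\|_F\lesssim\sqrt{n_0}\,\mu.$$
By (4.5), $\|B\Delta_l\|\prec Z\mu^2\Theta^{-50}\le\Theta^{-47}\beta^2$. This proves the second claim. ∎

### A.5. Proof of Lemma 4.5

Lemma 4.4 and (2.2) give $\alpha_1\asymp\beta_0^2\asymp\kappa^{-1}$. Put $\Phi(v)=PH(v,\|v\|^2x/4)$ and $b=\|V\|$. By (A.10) and (4.2),
$$PW_0=\Phi(v_0)+O(\vartheta b^3).$$

We first replace $v_0$ by $V$. We have
$$a_j^*V=a_j^*V^{(j)}+|s_j|^2s_j\|b_j\|^2/m.$$
So the numbers $a_j^*V$, like the $\tau_{j,0}$, are $O(\kappa^{1/4}b)$ for light $j$ and $\tilde O(b)$ for all $j$. Heavy indices are again negligible.

Now use $\|v_0-V\|\lesssim\vartheta b$ in (A.9). The first term changes $\Phi$ by $O(\vartheta b^3)$, by (B.4). The second contributes $-2\bar wV$, which also changes by $O(\vartheta b^3)$. The same bound holds for the third, by (B.2) and (A.8). With Lemma 4.1, we obtain
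$$v_1=-\tfrac14b^2V+\Phi(V)+O(\vartheta b^3).\tag{A.11}$$

Let $B:x^\perp\to\mathbb C^m$ have rows $b_j^*$, and let $h=(|s_j|^2s_j)_j$. Then $V=B^*h/m$. Conditionally on $(s_j)$ and $V$,
$$B=\frac{m\,hV^*}{\|h\|^2}+\Pi B',$$
where $\Pi$ projects onto $h^\perp$ and $B'$ is an independent Gaussian matrix. Put $e=V/b$ and $g=B'e$. The vector $g$ is standard Gaussian and independent of $B'(I-ee^*)$. With high probability, entrywise,
$$Be=g+bh/6+O(m^{-1/4}).$$
We have $\Phi(V)=B^*F/m$, where $F_j=\psi(s_j,b(Be)_j,s_jb^2/4)$.

The component of $\Phi(V)$ along $e$ is $(Be)^*F/m$. Expand it in powers of $b$ using (A.9). By Chebyshev's inequality, each empirical moment of $(s_j,g_j)$ that occurs is within $m^{-1/3}$ of its mean, with high probability. The terms of order $b^2$ have mean zero. The coefficients of $b^3$ are as follows.

| Term of (A.9) | Coefficient |
|---|---|
| $s\lvert\tau\rvert^2$ | $\frac13\mathbb E\lvert s\rvert^4\lvert g\rvert^2=\frac23$ |
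| $-2\bar w\lvert s\rvert^2s$ | $-\frac1{12}\mathbb E\lvert s\rvert^6=-\frac12$ |
| $\tau\lvert\tau\rvert^2$ | $\mathbb E\lvert g\rvert^4=2$ |
| the rest of $\varphi$ | $-\frac12\big(\mathbb E\lvert sg\rvert^2+\mathbb E(\Re\,\bar gs)^2\big)=-\frac34$ |

Thus $e^*\Phi(V)=\frac{17}{12}b^3+O(b^4)$.

The component orthogonal to $e$ is $(I-ee^*)B'^*\Pi F/m$, which is conditionally Gaussian. With high probability its squared norm is $(1+O(n^{-1/3}))\,n\|\Pi F\|^2/m^2$. In root mean square, $F_j=b^2s_j(|g_j|^2-|s_j|^2/2)+O(b^3)$. Hence
$$\frac{\|\Pi F\|^2}{mb^4}=\min_c\mathbb E\,|s|^2\big||g|^2-c|s|^2\big|^2+O(b)=\frac43+O(b).$$
Since $\kappa^{-1}=(1+O(n^{-1/3}))b^2/6$, this component has squared norm $(\frac29+O(b))b^6$. Now (A.11) gives
$$\beta_1^2=\Big(\big(\tfrac{17}{12}-\tfrac14\big)^2+\tfrac29+O(\vartheta)\Big)b^6=\big(\tfrac{57}{36}+O(\vartheta)\big)\frac{216}{\kappa^3}=\frac{342+O(\vartheta)}{\kappa^3}.$$

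Finally, apply (4.6) at $k=0$. The terms $\alpha_0\Delta_l$, $\lambda_l^{3/2}\|W\|/\kappa$ and $J_l\Delta_l$ are $O(\lambda_l^{3/2}/\kappa^2)$. Lemma 4.1 gives
$$|\tau_{l,0}|^2=|s_l|^6/\kappa^2+O\big(\vartheta\lambda_l^3/\kappa^2+\lambda_l^2/\kappa^{3/2}+\lambda_l/\kappa\big).$$
Dividing by $\beta_1$ yields (4.8). ∎

### A.6. Proof of Lemma 4.6

By Lemma 4.4 and (2.2), at a regular step
$$\alpha_{k+1}=(1+O(\kappa^{-1/2}))\Big(\frac{\alpha^2}2+\frac{\beta^2}4\Big),\qquad\beta_{k+1}=|\alpha|\beta+O\big(\kappa^{-1/2}N\beta\big).\tag{A.12}$$
With $t=\alpha^2/N^2$, this gives
$$q_k^2=\frac{(1+t)^2}{16}+t(1-t)+o(1).$$
On $[0,1]$ this function takes values in $[1/16,2/5]$, and it equals $1/3$ at $t=1/3$.

Lemma 4.5 gives $\eta_1\asymp\kappa^{-1/2}$. As long as $0<\eta_k\le2$, (A.12) gives
$$\beta_{k+1}=(1+O(\kappa^{-1/2}))\frac{\beta_k^2}{\eta_k},\qquad\eta_{k+1}=(1+O(\kappa^{-1/2}))\frac{4\eta_k}{2+\eta_k^2}.$$
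The map $\eta\mapsto4\eta/(2+\eta^2)$ is bounded by $\sqrt2$. It multiplies $\eta\le1$ by at least $4/3$. On $[1,2]$ it is a contraction with fixed point $\sqrt2$. This proves (ii), and then (i), since $\eta=\sqrt2$ corresponds to $t=1/3$.

To get (4.9), insert Lemma 4.4 into (4.6) and divide by $\beta_{k+1}$. The terms $\Theta^{-1}\beta^2$ and $\tilde O(Z\mu^2n^{-1/4})$ are $o(\beta^2/\kappa)$ and are absorbed. The formula for $D_{l,k+1}$ follows from Lemma 4.3 in the same way.

For light $j$, (4.8) gives $\|X_{j,1}\|\lesssim c_0^{3/2}\kappa^{1/4}$. At regular steps the increment in (4.9) is $O(\kappa^{-1/4})$, with a constant independent of $c_0$. Choosing $c_0$ and then $c_1$ small gives $\|X_{j,k+1}\|\le\kappa^{1/4}/2$ for $k\le\bar k$. This proves (iii). ∎

### A.7. Proof of Lemma 4.7

Put $\delta_n=n^{(\varepsilon-1)/2}$, so that $\sqrt{|S|/m}\prec\delta_n$ by Lemma B.1. At every step, (B.1) gives
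$$\|W\|\prec\operatorname{rms}(|\tau_j|^2)\prec\rho M\beta+\delta_nM^2.\tag{A.13}$$
We shall establish a recursion of the form
$$|\tau_{l,k+1}|=(\sigma_l+O(\gamma))\frac{\sqrt L}\kappa|\tau_{l,k}|^2+\tilde O(E_kM_k^2)\qquad\text{for all }l,\tag{A.14}$$
with $E_k\le\Theta^{-1/4}$. If $\rho_k\le1$, then (A.14), (A.13) and (2.2) imply
$$M_{k+1}\asymp\frac{\sqrt L}\kappa M_k^2,\qquad\rho_{k+1}\le(1+C\gamma)\rho_k^2+L^CE_k,\qquad r_{k+1}\le L^C\big((\rho_k+r_k)r_k+\delta_n\big).\tag{A.15}$$

**The first $O(\log L)$ steps.** Suppose that
$$\rho_k\le1,\qquad r_k\le\Theta^{-1/2},\qquad\mu_k\lesssim\sqrt LM_k/\kappa,\qquad Z_k\le\Theta^{1/100}.$$
The Frobenius norm of $J_l$ is at most $C\sqrt n$ times the root mean square of the weights $|\partial_\tau\psi|$, plus $O(\|W^{(l)}\|)$. By (B.3),
$$\|J_l\|_F\lesssim\sqrt n\,\|v^{(l)}\|\prec\sqrt n\,N+\mu.$$
So (4.5) gives $\|J_l\Delta_l\|\prec Z\mu(N+\mu n^{-1/4})$.

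The terms $\alpha\Delta_l$, $\|W\|$ and $a_l^*v_{k+1}^{(l)}$ satisfy the same bound. Thus (4.6) proves (A.14) with
$$E_k=Z_k(r_k+n^{-1/4}).$$
It also bounds $D_{l,k+1}$ by the right side of (A.14). Consequently
$$\mu_{k+1}\asymp\sqrt LM_{k+1}/\kappa\gtrsim\mu_k^2,$$
with constants that do not accumulate, and (4.4) remains valid.

During $O(\log L)$ steps, (A.15) keeps $r_k\le L^{O(\log L)}\Theta^{-1}\le\Theta^{-1/2}$. Also $(1+C\gamma)\rho_{k_1}\le1-\varepsilon/4$. So the assumptions persist, and repeated squaring brings $\rho_k$ below $\Theta^{-1/3}$ within $O(\log L)$ steps.

Now suppose that $\rho_k,r_k\le\xi$ for some $\xi\in[n^{-1/5},\Theta^{-1/3}]$. Then (A.15) gives
$$\rho_{k+1}\le\Theta^{1/50}\xi,\qquad r_{k+1}\prec\xi^2,\qquad\rho_{k+2},r_{k+2}\le\max(\xi^{3/2},n^{-1/5}).$$
Hence there is a step $k_2\le k_1+C\log L$ at which
$$\rho_k\le n^{-1/7},\qquad r_k\le n^{-1/3},\qquad N_k\le n^{-10}.\tag{A.16}$$
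The last bound comes from Lemma 4.2.

**All later steps.** We first show that
$$|a_l^*G(0)^{-1}(s_ja_j)|\prec\sqrt n\qquad(j\ne l).\tag{A.17}$$
Indeed, $u=G(0)^{-1}(s_ja_j)$ satisfies
$$u=G^{(l)}(0)^{-1}(s_ja_j)-\frac2m\Re(\bar s_la_l^*u)\,G^{(l)}(0)^{-1}(s_la_l).$$
The first vector on the right is $l$-free. Lemma B.3 gives $|a_l^*u|\le\tilde O(\sqrt n)+C(L/\kappa)|a_l^*u|$, which proves (A.17).

If $N\le n^{-10}$, then (A.2) gives
$$W=\frac1m\sum_j|\tau_j|^2G(0)^{-1}(s_ja_j)+O(n\beta^3).$$
For the diagonal term use $G(0)=G_\infty+O(\vartheta)$, and for the others use (A.17). This yields
$$\omega_l=\big(s_l+O(\vartheta\sqrt L)\big)|\tau_l|^2/\kappa+\tilde O(\sqrt n\,\beta^2).$$
By (2.2), $\tau_{l,k+1}=\chi(\alpha\tau_l+\omega_l-s_lw)$, and $|\alpha\tau_l|+|s_lw|\prec\sqrt nN^2$. So (A.14) holds with $E_k=\sqrt n\,r_k^2$. This argument involves no restriction on $k$.

With this value of $E_k$, (A.15) preserves (A.16). It also gives $r_k\prec\delta_n$ for all $k\ge k_2+2$. For such $k$,
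$$q_k\gtrsim\frac{M_{k+1}}{\sqrt n\,N_k^2}\ge\frac{L^{-C}}{\sqrt n\,r_k^2}\ge L^{-C'}n^{1/2-\varepsilon}.$$

Finally, $\mu_0\gtrsim\kappa^{-1/2}$, $\mu_{i+1}\gtrsim\mu_i^2$ for $i<k_1$, and $M_{i+1}\ge L^{-C}M_i^2$ for $i\ge k_1$. Thus $M_k\ge L^{-C2^k}$, and $d_k\gtrsim M_k/\sqrt n$ gives $d_k\ge n^{-2^k}$. ∎

## Appendix B: Auxiliary Lemmas

We use the standard Gaussian tools in [14]: Bernstein's inequality, net arguments, bounds on the largest singular value, Dudley's inequality and Gaussian concentration. Each lemma below holds with high probability under the assumptions of Section 4.

**Lemma B.1.** *(i) We have $\max_j|s_j|^2=(1+o(1))L$ and $|S|\le Lm^\varepsilon$. Moreover,*
$$\|a_j\|^2,\ \|b_j\|^2=n(1+O(n^{-1/3})),\qquad\|V\|^2=(6+O(n^{-1/3}))/\kappa,$$
*and $\frac1m\sum_j|s_j|^{2p}=p!+O(m^{-1/3})$ for $p\le3$. For all complex $c_j$,*
$$\Big\|\frac1m\sum_ja_ja_j^*\Big\|\le2,\qquad\Big\|\frac1m\sum_jc_ja_j\Big\|\le2\operatorname{rms}(c_j).\tag{B.1}$$

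*(ii) We have $\|Y-I-xx^*\|+\|G(0)-G_\infty\|\lesssim\vartheta$ and*
$$\Big\|\frac1m\sum_{j:\,|s_j|^2\le\sqrt\kappa}|s_j|^2b_jb_j^*-P\Big\|\lesssim\kappa^{-1/2}.$$

*Proof.* Part (i) follows from Gaussian tail bounds and the inequalities of Markov and Chebyshev. For $\|V\|$, note that $V$ is Gaussian given $(s_j)$.

For (ii), condition on $(s_j)$. At a fixed unit vector of $x^\perp$, each of the three quadratic forms equals $\frac1m\sum_jc_j\xi_j$. Here $c_j$ is $|s_j|^2$ or its truncation, and the $\xi_j$ are independent subexponential variables of mean one. Bernstein's inequality and a net bound the uniform deviation by $C(\operatorname{rms}(c_j)\kappa^{-1/2}+\max_jc_j/\kappa)$. The remaining random blocks of $Y$ and $G(0)$ are multiples of $V$ and of $\frac1m\sum_j|s_j|^4$. ∎

**Lemma B.2.** *(i) Simultaneously for all $c_j\ge0$,*
$$\Big\|\frac1m\sum_jc_ja_ja_j^*\Big\|\lesssim\operatorname{rms}(c_j)+\frac{\max_jc_j}\kappa.\tag{B.2}$$

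*(ii) If $\|v\|\le1$ and $|v|_\infty\lesssim\sqrt L$, then for every $u$ the weights $c_j=(|s_j|+|a_j^*v|)|a_j^*u|$ satisfy*
$$\operatorname{rms}(c_j)\lesssim\|u\|,\qquad\Big\|\frac1m\sum_jc_ja_ja_j^*\Big\|\lesssim[\![u]\!].\tag{B.3}$$

*(iii) Let $u,u',u''$ lie in the unit ball of $x^\perp$. Let $\mathcal I$ omit at most $n/L$ indices, and suppose $|s_j|+|b_j^*u|\lesssim\kappa^{1/4}$ on $\mathcal I$. Simultaneously for all such choices,*
$$\Big|\frac1m\sum_{j\in\mathcal I}\Re\big(\overline{b_j^*u}\,b_j^*u'\big)\,\Re(\bar s_jb_j^*u'')\Big|\lesssim\kappa^{-1/2}.\tag{B.4}$$

By Cauchy-Schwarz, (B.2) also bounds every operator $u\mapsto\frac1m\sum_j\ell_j(a_j^*u)a_j$ in which $\ell_j:\mathbb C\to\mathbb C$ is real-linear of norm at most $c_j$.

*Proof.* The singular value bound and a union bound give, for all nonempty index sets $\mathcal J$,
$$\Big\|\sum_{j\in\mathcal J}a_ja_j^*\Big\|\lesssim n+|\mathcal J|\log(em/|\mathcal J|).$$
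The same holds for the $b_j$, on an event depending only on them.

Let $n_1=\lfloor n/\log\kappa\rfloor$. For $\|u\|\le1$ write $u_j=a_j^*u$, and let $\mathcal J(u)$ index the $n_1$ largest values of $|u_j|$. The displayed bound has two consequences. First, $\sum_{\mathcal J}|u_j|^2\lesssim n$ whenever $|\mathcal J|\le4n_1$. Second, for $r\ge n_1$ the $r$-th largest value of $|u_j|^2$ is $O(\log(em/r))$. Hence
$$\max_{j\notin\mathcal J(u)}|u_j|\le R:=C\sqrt{\log\kappa},\qquad\sum_{j\notin\mathcal J(u)}|u_j|^8\lesssim m.$$
Split $\sum_jc_j|u_j|^2$ over $\mathcal J(u)$ and its complement, and use Cauchy-Schwarz on the complement. This proves (B.2).

For (ii), apply (B.2) with weights $|a_j^*v|^2$ and test on $v$. This gives $\operatorname{rms}(|a_j^*v|^2)\lesssim1$. Next apply it with weights $(|s_j|+|a_j^*v|)^2$ and test on $u$. This gives the first bound in (B.3). A third application gives the second.

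For (iii), let $[t]$ be the projection of $t\in\mathbb C$ onto the disc of radius $R$. Define
$$\mathcal G(u,u',u'')=\frac1m\sum_{j=1}^m\Re\big(\overline{[u_j]}[u_j']\big)\Re\big(\bar s_j[u_j'']\big).$$
The sum in (B.4) differs from $\mathcal G$ only on the set
$$\mathcal J=\mathcal J(u)\cup\mathcal J(u')\cup\mathcal J(u'')\cup\mathcal I^c,$$
which has at most $4n_1$ elements. By Cauchy-Schwarz on $\mathcal J$, the difference is $O((\sqrt\kappa+R^2)n/m)=O(\kappa^{-1/2})$.

Given $(b_j)$, the process $\mathcal G$ is centered Gaussian. The projection $[\cdot]$ is $1$-Lipschitz, and $\sum_j|[u_j]|^8\lesssim m$. Apply (B.2), for the vectors $b_j$, with weights such as $|[u_j'][u_j'']|^2$. It shows that the canonical metric of $\mathcal G$ is at most $Cm^{-1/2}$ times the Euclidean metric on the triples. Dudley's inequality and Gaussian concentration give $\sup|\mathcal G|\lesssim\sqrt{n/m}$. ∎

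**Lemma B.3.** *Fix, for each $l$, a list of polynomially many $l$-free operators $B$. Then*
$$\|B(ca_l)\|\lesssim\sqrt L\,|c|\,\|B\|_F$$
*for all $l$, all $B$ in the list and all $c\in\mathbb C$. Moreover, $\max_l\lambda_l\lesssim L$, and at most $n\Theta^{-100}$ indices are heavy.*

*Proof.* Given $B$, the vectors $Ba_l$ and $B(ia_l)$ are Gaussian. The first claim follows from concentration and a union bound. The lists used in Appendix A consist of the operators $R_i$ of Section A.3, their products with the operators and functionals named there, and the functionals used in (A.1) and (A.17). They have polynomial length.

By independence, $\mathbb P(\lambda_l>1+2t)\lesssim Le^{-t}$. A union bound gives $\max_l\lambda_l\lesssim L$. By Markov's inequality, the number of heavy indices is at most $me^{-c_0\sqrt\kappa/3}\le n\Theta^{-100}$. ∎
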